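# On the noise tolerance of single hidden layer networks for the parity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

About $N/2$ sigmoidal units in a single hidden layer solve the $N$-bit parity problem. We ask how many hidden units $H$ are needed if each input may be in error by up to $\delta\le 1/4$ and every such pattern must be classified correctly. The weights are arbitrary real numbers, and the transfer functions are arbitrary locally bounded Borel functions. Our bounds depend on the range $2^B$, the permitted ratio between the largest and the smallest magnitude of the signal entering the output unit. When $\delta^2N$ exceeds a constant multiple of $B+\log N$, the least possible $H$ is $\exp(\Theta(\delta^2N))$. For every $B\ge1$ and $\delta^2N\ge1$, we prove $HBN\ge\exp(c\log^2(\delta^2N))$. Hence the largest noise that can be tolerated with $H$ and $B$ polynomial in $N$ is $N^{-1/2+o(1)}$.

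Keywords: Parity problem, feedforward network, input noise, ridge function, lower bound.

## 1. Introduction

The $N$-bit parity problem asks whether a binary vector contains an odd number of ones. It has a reputation for being hard, and yet small networks solve it. Stork and Allen [14] need only two hidden units with a specially designed transfer function. For the sigmoid $\sigma(x)=1/(1+e^{-x})$, a result of Sontag [13] shows that $\lfloor N/2\rfloor+1$ hidden units suffice. Setiono [12] constructed such a network by making all hidden weight vectors proportional and solving a linear system for the output weights.

The networks of [12] and [14] see the input only through one sum $\pm x_1\pm\dots\pm x_N$. Errors of size $1/(2N)$ in the inputs can therefore make an even and an odd pattern indistinguishable. A second hidden layer removes the difficulty, since $N$ steep sigmoids can first restore the bits. The question is how much noise a single hidden layer can tolerate.

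Exponential lower bounds for one hidden layer are known for several approximation problems. Eldan and Shamir [4] use inputs of unbounded support, while Daniely [2] and Safran, Reichman and Valiant [11] restrict the weights. The work closest to ours is that of Zhu and Ren [15]. They prove that ReLU networks with unrestricted weights need exponential width to approximate parity in mean square at the fixed noise level $1/16$ (in 0/1 coding). For a related target on a solid cube they allow arbitrary transfer functions. These results do not locate the critical noise level. Nor do they cover a sigmoidal output unit, whose incoming signal need not be close to any target. Bounds for sigmoidal networks on noiseless Boolean inputs are given and reviewed in [6].

We consider networks in which

- there is one hidden layer of $H\ge1$ units, so that the output unit receives $F(x)=\sum_{l=1}^H\varphi_l(w_l\cdot x)$, and
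- the vectors $w_l\in\mathbb R^N$ and the locally bounded Borel functions $\varphi_l$ are arbitrary. Biases and output weights are absorbed into the $\varphi_l$.

Let $N\ge2$, $0<\delta\le1/4$ and $B\ge1$. The noisy patterns form the set $D_\delta=\{0,1\}^N+[-\delta,\delta]^N$. Put $\chi=1$ on the boxes around even vertices and $\chi=-1$ on the others. The network *tolerates noise $\delta$ with range $2^B$* if, after $F$ is multiplied by a nonzero constant,

$$1\le\chi(x)F(x)\le2^B\qquad\text{for all }x\in D_\delta. \tag{1}$$

The upper bound concerns only the sum $F$, and only on $D_\delta$. The individual terms may be arbitrarily large. For a standard sigmoidal network with a fixed output tolerance, $B$ is polynomial in $N$ whenever the output weights can be written with polynomially many binary digits in total.

We prove that the least width is $\exp(\Theta(\delta^2N))$ when $\delta^2N\ge C(B+\log N)$. For all polynomial $B$, we prove that polynomial width is possible for $\delta=O(\sqrt{(\log N)/N})$ and impossible for $\delta\ge N^{-1/2+\varepsilon}$ with fixed $\varepsilon>0$.

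The lower bounds rest on a matrix that has small rank for a small network. This idea comes from algebraic complexity [5, 8], and Zhu and Ren [15] also compare the trace of such a matrix with its Frobenius norm. Our matrix uses no function values from the gaps between the boxes. It was suggested by the odd cycle game, where the scale $\delta^2N$ also occurs [10]. The upper bound uses Barron's method of sampling a Fourier series [1].

## 2. Main results

The following notation is used throughout.

- $c$ and $C$ are positive absolute constants which may change from line to line. Logarithms are natural.
- $|x|$ is the Euclidean norm and $|x|_\infty$ the maximum norm. The coordinate vectors are $e_i$, and $1_U=\sum_{i\in U}e_i$.
- The *rank* of a polynomial $P$ is the dimension of the span of its translates. Every matrix $(P(y_a+z_b))_{a,b}$ has at most this rank.
- $\Delta_Vp(t)=\sum_{U\subseteq V}(-1)^{|U|}p(t+1_U)$.

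Our first lemma removes the weights and the transfer functions from the problem. It is proved in the Appendix.

**Lemma 1 (Reduction to a polynomial).** *If a network with $H$ hidden units satisfies (1), then there is a polynomial $P$ of rank at most $(HNB/\delta)^C$ with $1\le\chi P\le2^{B+2}$ on $D_{\delta/2}$.*

To see why such a polynomial should have large rank, consider first a single input. Let $S$ be the shift $f(t)\mapsto f(t+1/m)$, let $d=S-1$ and let $q>0$. Define a matrix $A$ of operators, indexed by $\{0,\dots,m-1,*\}$, by

$$A=\begin{pmatrix}
1&0&\cdots&0&-\sqrt q\\
-d&1&\cdots&0&-\sqrt q\\
\vdots&&\ddots&&\vdots\\
-d&-d&\cdots&1&-\sqrt q\\
d/\sqrt q&d/\sqrt q&\cdots&d/\sqrt q&1-S^m
\end{pmatrix}.$$

Since $S^a=1+d\sum_{b<a}S^b$, the last column is a combination of the others:

$$A_{a*}=-\sqrt q\sum_{b=0}^{m-1}A_{ab}S^b\qquad\text{for every row }a. \tag{2}$$

Apply the entries to a function and evaluate at $0$. An exponential gives a matrix of rank at most $m$. If $1/m\le\delta$, the function $\chi$ gives a triangular matrix of rank $m+1$. With $N$ inputs and tensor powers, these ranks become $m^N$ and $(m+1)^N$. The next lemma turns this comparison into an inequality, so that $P$ need not equal $\chi$ exactly.

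**Lemma 2 (Differences of a polynomial of small rank).** *There is an absolute constant $C_0\ge e^4$ with the following property. Let $1\le j\le e^{-8}n$ be integers and $\omega=C_0\sqrt{j/n}$. Then there is a probability measure $\nu$ on $[-\omega,\omega]$, which is the law of the difference of two independent identically distributed variables, for which the following holds.*

*Let $P$ have rank at most $r$ and let $g:\mathbb R^n\to\mathbb R^N$ be linear. For each $j$-subset $V$ of $\{1,\dots,n\}$, choose a point $x_V$ and put $p_V(t)=P(x_V+g(t))$. Let $M_V\in(0,\infty]$ bound $|p_V(t+1_U)|$ for all $U\subseteq V$ and $|t|_\infty\le\omega$. Then, for uniformly random $V$,*

$$\theta:=\mathbb E_V\,\frac1{M_V}\left|\int\Delta_Vp_V\,d\nu^n\right|\le re^{-j}. \tag{3}$$

**Proof.** Use the matrix $A$ with $q=j/n$ and $m=\lfloor e^{-8}/q\rfloor$.

*The measure.* Let $K=\lceil\sqrt{12/q}\rceil$. Let $\nu_0$ give the point $a/m$ a probability proportional to $(K-|a|)^2$, for integers $|a|\le K$. Put $\nu=\nu_0*\nu_0$, let $\nu'$ be its translate by $1/m$, and let $\rho=(\nu+\nu')/2$. These measures are supported in $[-\omega,\omega]$ if $C_0$ is large enough. Convolution does not increase the Hellinger distance, so

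$$\sum\frac{(\nu'-\nu)^2}{\rho}\le4\sum\big(\sqrt{\nu'}-\sqrt\nu\big)^2\le\frac{8K}{\sum_{|a|\le K}(K-|a|)^2}\le\frac{12}{K^2}\le q.$$

Write $\nu f$ for $\int f\,d\nu$. Put $\alpha=\rho f$ and $\beta=\nu(df)=\nu'f-\nu f$. The functions $1$ and $(\nu'-\nu)/\rho$ are orthogonal in $L^2(\rho)$, so $\alpha^2+\beta^2/q\le\|f\|_\rho^2$. As $\nu f=\alpha-\beta/2$, we get

$$(\nu f)^2+2m\beta^2\le(1+q)\alpha^2+\Big(\frac{1+1/q}4+2m\Big)\beta^2\le(1+q)\|f\|_\rho^2. \tag{4}$$

*The matrix.* Index rows and columns by the words $u,v\in\{0,\dots,m-1,*\}^n$ with exactly $j$ stars. If $V$ is the set of stars of $u$, put

$$X_{uv}=\pm\frac1{M_V}\int(A_{u_1v_1}\otimes\dots\otimes A_{u_nv_n})\,p_V\,d\nu^n.$$

Choose the sign of each row to make its diagonal entry nonnegative. Then

$$\operatorname{tr}X=\binom njm^{n-j}\theta\ge q^{-j}m^{n-j}\theta. \tag{5}$$

By (2), $A$ is the product of an $(m+1)\times m$ and an $m\times(m+1)$ matrix of polynomials in $S$. Hence $X$ is a sum of $m^n$ matrices. In each of them, the $(u,v)$ entry is a linear functional depending only on $u$, applied to a combination of translates of $P$ depending only on $v$. Therefore

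$$\operatorname{rank}X\le rm^n. \tag{6}$$

*The Frobenius norm.* Consider the positive semidefinite forms

$$Q'(f)=(1+q)(\nu f)^2+m(\nu(df))^2,\qquad Q''(f)=\frac mq(\nu(df))^2.$$

The sum $\sum_b(\nu(A_{ab}f))^2$ is at most $Q'(f)$ for $a\ne*$. For $a=*$ it equals $(\nu((1-S^m)f))^2+Q''(f)$. Tensor products preserve inequalities between positive semidefinite forms. So a row with star set $V$ has squared norm at most

$$E_V=\sum_{U\subseteq V}Q_{U,V}(f_{U,V}),\qquad Q_{U,V}=\bigotimes_{i\in V\setminus U}Q''\otimes\bigotimes_{i\notin V}Q'.$$

Here $f_{U,V}$ is $M_V^{-1}\Delta_Up_V$ integrated against $\nu$ in the variables of $U$. It is bounded by $2^{|U|}$ on the support of $\rho^{n-|U|}$.

For fixed $U$, all the $f_{U,V}$ lie in one subspace of $L^2(\rho^{n-|U|})$ of dimension at most $r$. If $(\psi_a)$ is an orthonormal basis of this subspace, then $Q_{U,V}(f_{U,V})\le4^{|U|}\sum_aQ_{U,V}(\psi_a)$. Summing over supersets $V$ of all sizes and using (4) gives

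$$\sum_{V\supseteq U}q^{|V|}(1-q)^{n-|V|}Q_{U,V}=q^{|U|}\bigotimes_{i\notin U}\big((1-q)Q'+qQ''\big)\le q^{|U|}(1+q)^n\|\cdot\|^2.$$

It follows that

$$q^j(1-q)^{n-j}\sum_{|V|=j}E_V\le r(1+q)^n(1+4q)^n\le re^{5j}.$$

Since $(1-q)^{n-j}\ge e^{-j}$, the Frobenius norm satisfies $\|X\|^2\le re^{6j}q^{-j}m^{n-j}$. Combine this with (5), (6) and $(\operatorname{tr}X)^2\le\operatorname{rank}X\cdot\|X\|^2$. The result is $\theta^2\le r^2(e^6qm)^j\le r^2e^{-2j}$. $\square$

Lemma 2 applies directly when $B$ is small. When $B$ is large, $|P|$ may be far greater in the corners of a box than on average. We then have to find affine subspaces on which $|P|$ never greatly exceeds its value at a central point.

**Lemma 3 (Polynomials with a large range).** *Let $\delta\le1/4$, and suppose that $R=\delta\sqrt N$ exceeds a suitable absolute constant. If $P$ has rank at most $r$ and $1\le\chi P\le e^r$ on $D_\delta$, then $r\ge\exp(c\log^2R)$.*

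**Proof.** Put

$$k=\lfloor R^{0.01}\rfloor,\quad T=\Big\lfloor\frac{\log R}{1000}\Big\rfloor,\quad J=2T(4k^2+1),\quad j=\lceil R^{0.05}\rceil,\quad s=R^{-0.1}.$$

It suffices to reach a contradiction when $r=k^T$. Put $h=(2T+3)\log r$. Note that $J\le R^{0.03}$, $100^{-2T}\ge R^{-0.01}$ and $R\le\sqrt N$. We use the scaled norms $\|z\|_2=|z|/\sqrt R$ and $\|z\|_\infty=|z|_\infty/\delta$. For $x\in D_\delta$, let $\eta(x)$ be $x$ minus its nearest vertex.

*Step 1: subspaces.* Let $L$ be a linear subspace and let $\|z\|_2\le\lambda$. The *cut* of $L$ by $z$ at scale $\lambda$ is

$$L[z]=\{y\in L:\ y\cdot z=0,\ \text{and }y_i=0\text{ whenever }|z_i|>\lambda\delta/8\}.$$

A cut sets at most $64N/R$ coordinates to zero. We call these coordinates *frozen*.

Call an index $i$ *good* for $L$ if some $g_i\in L$ satisfies $|g_i-e_i|_\infty\le200J/N$, and fix such a $g_i$. An index that is good for a subspace of $L$ is good for $L$.

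If $L$ arises from $\mathbb R^N$ by at most $J$ cuts, then at least $0.98N$ indices are good. Indeed, at most $N/100$ coordinates are frozen, and the others are subject to one equation $\sum y_iv_i=0$ with $v_i\in\mathbb R^J$. From the unfrozen indices remove $\lfloor N/(100J)\rfloor$ sets in succession, each indexing a basis of maximal volume for the span of the vectors still present. By Cramer's rule, each remaining $v_i$ is a combination of each of these bases with coefficients in $[-1,1]$. Averaging these representations gives $g_i$.

*Step 2: lists.* Define

$$Z(L,\alpha,\beta)=\{z\in L:\|z\|_2\le\alpha,\ \|z\|_\infty\le\beta\}.$$

In each such set fix a *list* of at most $r$ points such that $\max_Z|p|\le r\max_{\rm list}|p|$ for every translate $p$ of $P$. To obtain one, take a basis for the span of the restrictions to $Z$, and choose points that maximize the absolute value of its evaluation determinant. The inequality is again Cramer's rule.

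Fix a set $V$ of $2j$ indices. Let $\Omega(x,L,\alpha,\beta)$ consist of the points $y\in D_\delta\cap(x+L)$ such that

- $\|y-x\|_2\le\alpha$ and $\|\eta(y)-\eta(x)\|_\infty\le\beta$, and
- the vertices nearest to $x$ and $y$ differ only at indices of $V$ that are good for $L$.

Suppose that $\|\eta(x)\|_\infty+\beta+2s\le1$. Then there are $x'\in\Omega(x,L,s,s)$ and a listed $z\in Z(L,\alpha+s,\beta+s)$ with

$$|P(x'+z)|\ge r^{-1}\max_{\Omega(x,L,\alpha,\beta)}|P|. \tag{7}$$

To see this, let $y$ attain the maximum and let $f$ be its vertex minus the vertex of $x$. Put $x'=x+\sum f_ig_i$. Since $f$ has at most $2j$ nonzero entries, our choice of parameters gives $x'\in\Omega(x,L,s,s)$. Thus $y-x'\in Z(L,\alpha+s,\beta+s)$, and we apply the list to $P(x'+\cdot)$.

*Step 3: a tree.* A *node* is a triple $(x,L,\lambda)$ with $\|\eta(x)\|_\infty+\lambda\le1$. Its *centre* is $x$, and its *excess* is

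$$\Gamma=\log\max_{\Omega(x,L,\lambda,\lambda)}|P|-\log|P(x)|.$$

The root is $(0,\mathbb R^N,1)$, with excess at most $r$. The tree will have depth at most $2T$, and the scale $\lambda$ is divided by $100$ at each level. So always $\lambda\ge R^{-0.01}$ and $16k^2s\le\lambda/100$.

Given a node, put $L_0=L$. For $a=0,\dots,4k^2$ define

$$\beta_a=\lambda/2-4sa,\qquad\mu_a=\log\max_{\Omega(x,L_a,\lambda/2,\beta_a)}|P|.$$

Let $x'_a,z_a$ be given by (7) for this set, and put $L_{a+1}=L_a[z_a]$. The numbers $\mu_a$ are nonincreasing and lie between $\log|P(x)|$ and $\log|P(x)|+\Gamma$. Hence some $b\le4k^2-k$ satisfies $\mu_b-\mu_{b+k}\le\Gamma/(4k)$. Put

$$\Omega^\circ=\Omega(x,L_b,0.4\lambda,\beta_b-2s),\qquad\mu^\circ=\log\max_{\Omega^\circ}|P|.$$

There are two cases.

(i) *If $\mu^\circ>\mu_{b+k}-h$*, apply (7) to $\Omega^\circ$ and give the node the single child $(x'+z,L_b[z],\lambda/100)$. The set defining the excess of this child lies in $\Omega(x,L_b,\lambda/2,\beta_b)$. Indeed, the scaled noise relative to $x$ is at most $\beta_b$ in a frozen coordinate and at most $s+\lambda/8+\lambda/100$ in any other. The scaled Euclidean distance is at most $0.41\lambda+2s$. So the child has excess at most $\Gamma/(4k)+h+\log r$.

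(ii) *Otherwise* give the node the $k$ children $(x_a,L_{b+k+1},\lambda/100)$, where $x_a=x'_a+z_a$ and $b<a\le b+k$. Each has excess at most $\Gamma+\log r$.

In both cases, $|P|$ at the centre of a child is at least $|P(x)|/r$. Stop a path as soon as it contains $T$ steps of type (i) or $T+1$ steps of type (ii).

*Step 4: some path contains $T$ steps of type (i).* Suppose not. Then the tree has $k^{T+1}$ leaves. For each node $(x,L,\lambda)$ we construct points

$$y_\iota\in\Omega(x,L,\lambda/2,\lambda/2),\qquad\zeta_\iota\in Z(L,\lambda/2,\lambda/2),$$

indexed by the leaves $\iota$ below it, such that $y_\iota+\zeta_\iota$ is the centre of $\iota$ and

$$|P(y_\iota+\zeta_\kappa)|\le r^{-2}|P(y_\iota+\zeta_\iota)|\qquad(\kappa\ne\iota). \tag{8}$$

At a leaf take $y=x$ and $\zeta=0$. In case (i) keep the points of the child. In case (ii) replace the points $y_\iota,\zeta_\iota$ of child $a$ by $y_\iota-z_a/2$ and $\zeta_\iota+z_a/2$. The new points lie in the required sets by the triangle inequality, and sums within one child are unchanged.

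If $\iota$ and $\kappa$ lie below different children $a$ and $a'$, the new sum, expressed in the old points, is

$$x'_a+\tfrac12(z_a+z_{a'})+(y_\iota-x_a)+\zeta_\kappa.$$

Since $z_a\perp z_{a'}$, its scaled Euclidean distance from $x$ is at most $s+(\lambda/2+s)/\sqrt2+\lambda/100\le0.4\lambda$. Its scaled noise relative to $x$ is at most $\beta_b-2s$ in the coordinates frozen in $L_{b+k+1}$, and at most $s+\lambda/8+\lambda/100$ in the others. So the sum lies in $\Omega^\circ$, where $|P|\le re^{-h}|P(x_a)|$. At the centre of $\iota$ we have $|P|\ge r^{-2T}|P(x_a)|$. This proves (8).

At the root, the matrix $(P(y_\iota+\zeta_\kappa))$ has order $k^{T+1}\le r^2$. By (8) it is strictly diagonally dominant, so its rank is $k^{T+1}>r$. This is impossible.

Thus, for every $V$, some leaf is reached after $T$ steps of type (i). Its excess is at most $r/(4k)^T+4Th\le R^{0.01}$. Choose one such leaf for each $V$.

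*Step 5: applying Lemma 2.* The subspace of the chosen leaf arises from at most $J$ cuts. Each cut is specified by $\lambda,\alpha,\beta$ and a position in a list, which leaves at most $4Jr$ possibilities. The lists do not depend on $V$. So at most $(5Jr)^J\le\exp(R^{0.04})$ subspaces occur, and one subspace $L$ serves a fraction at least $\exp(-R^{0.04})$ of all $V$.

Let $n\ge0.98N$ be the number of good indices for $L$. A random $V$ contains fewer than $j$ of them with probability at most $\binom{2j}j(0.02)^j\le(0.08)^j$. Otherwise, a random $j$-subset of its good indices is uniform among all $j$-sets of good indices. Hence a fraction at least $\frac12\exp(-R^{0.04})$ of these $j$-sets $W$ lie in some $V$ served by $L$.

Put $g(t)=\sum t_ig_i$, summed over the good indices. For $|t|_\infty\le\omega=C_0\sqrt{j/n}$ we have $|g(t)|_\infty\le201J\omega$, so both scaled norms of $g(t)$ are at most $s$. For each $W$ as above, let $x$ be the centre of the leaf chosen for such a $V$, and let $\xi$ be its vertex. Put

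$$x_W=x-\sum_{i\in W}\xi_ig_i,\qquad M_W=\exp(R^{0.01})\,|P(x)|.$$

For all other $W$ put $x_W=0$ and $M_W=\infty$.

For $U\subseteq W$, the point $x_W+g(t+1_U)$ lies in $\Omega(x,L,2s,2s)$, so $M_W$ is a valid bound. The vertex of this point agrees with $1_U$ on $W$ and with $\xi$ elsewhere. All terms of $\Delta_Wp_W(t)$ therefore have one sign, which does not depend on $t$. One of these terms is $\pm P(x+g(t))$.

Recall that $\nu^n$ is the law of $t_1-t_2$, where $t_1,t_2,\dots$ are independent and identically distributed. The matrix $(P(x+g(t_a-t_b)))_{a,b\le r+1}$ is singular and has diagonal entries $P(x)$. So its off-diagonal entries have total absolute value at least $|P(x)|$. Taking expectations gives

$$\left|\int\Delta_Wp_W\,d\nu^n\right|\ge\int|P(x+g(t))|\,d\nu^n\ge\frac{|P(x)|}{r(r+1)}.$$

Now (3) yields $e^j\le2r^2(r+1)\exp(R^{0.04}+R^{0.01})$. This is false for large $R$, because $j\ge R^{0.05}$ and $\log r\le\log^2R$. $\square$

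The last lemma supplies the networks.

**Lemma 4 (Construction).** *For $0<\delta\le1/4$, some network with at most $N^Ce^{C\delta^2N}$ hidden units, all with transfer function $\sigma$, tolerates noise $\delta$ with range $2$.*

**Proof.** Fix a smooth even function $b$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$f(t)=\cos\pi t+\sum_{l\in\mathbb Z}(-1)^l\big(1-\cos\pi(t-l)\big)\,b\big((t-l)/\delta\big).$$

Then $f=(-1)^l$ within distance $\delta$ of each integer $l$. Each summand has support of length at most $4\delta$, size $O(\delta^2)$ and third derivative $O(1/\delta)$. So the $a$-th Fourier coefficient of the sum is $O(\min(\delta^3,|a|^{-3}))$. Hence $f(t)=\sum_{a\in\mathbb Z}c_ae^{i\pi at}$ with real $c_a$ satisfying $1\le\sum|c_a|\le1+C\delta^2$ and $\sum|ac_a|\le C$.

On $D_\delta$ we obtain

$$\chi(x)=\prod_if(x_i)=M\,\mathbb E\,[\pm\cos(\pi z\cdot x)],\qquad M=\Big(\sum|c_a|\Big)^N\le e^{C\delta^2N}.$$

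Here $z\in\mathbb Z^N$ is random, the sign depends on $z$, and $\mathbb E\sum|z_i|\le CN$.

Replace the expectation by the mean of $n=\lceil CM^2N\log(2MN)\rceil$ independent samples. With probability at least $3/4$, the sample mean of $\sum|z_i|$ is $O(N)$. The resulting function then has Lipschitz constant $O(MN)$ in the maximum norm. Hoeffding's inequality on a grid of $(O(MN))^N$ points shows that some such sample has error at most $1/5$ throughout $D_\delta$.

Each cosine is a function of $z\cdot x$, which ranges over an interval of length $O(\sum|z_i|)$. A staircase of $O(M\sum|z_i|)$ steep sigmoids, together with a constant, approximates it within $1/(10M)$. The resulting network has $O(nMN)$ hidden units and satisfies $|F-\chi|\le1/3$. Thus $3F/2$ satisfies (1) with $B=1$. $\square$

The four lemmas give our main results.

**Theorem 1.** *Let $N\ge2$, $0<\delta\le1/4$ and $B\ge1$. The least number $H$ of hidden units in a single hidden layer network that tolerates noise $\delta$ with range $2^B$ satisfies*

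$$N^{-2}\exp(c\delta^2N-CB)\le H\le N^C\exp(C\delta^2N).$$

*The lower bound holds for arbitrary weights and locally bounded Borel transfer functions. The upper bound is achieved with the sigmoid $\sigma$.*

**Proof.** The upper bound is Lemma 4. For the lower bound put $j=\lfloor\delta^2N/(4C_0^2)\rfloor$. We may assume $j\ge1$, since otherwise $H\ge1$ suffices. Apply Lemma 2 to the polynomial of Lemma 1, with $n=N$, $g$ the identity, $x_V=0$ and $M_V=2^{B+2}$. Here $\omega\le\delta/2$, and every term of $\Delta_VP$ is at least $1$. Therefore

$$(HNB/\delta)^C\ge e^j2^{-B-2}.$$

Since $1/\delta\le\sqrt N$, the claim follows. $\square$

**Theorem 2.** *Let $N^{-1/2}\le\delta\le1/4$ and $B\ge1$. Every single hidden layer network with $H$ hidden units, arbitrary weights and locally bounded Borel transfer functions that tolerates noise $\delta$ with range $2^B$ satisfies*

$$HBN\ge\exp\big(c\log^2(\delta^2N)\big).$$

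*In particular, if $H$ and $B$ are polynomial in $N$, then $\delta\le N^{-1/2}e^{O(\sqrt{\log N})}$. Conversely, noise $\delta=O(\sqrt{(\log N)/N})$ is tolerated by polynomially many sigmoidal units with $B=1$.*

**Proof.** The polynomial of Lemma 1 satisfies the hypotheses of Lemma 3 with noise $\delta/2$ and $r=(HNB/\delta)^C\le(HBN)^{2C}$. This gives the inequality when $\delta^2N$ is large. For bounded $\delta^2N$ it holds after decreasing $c$. The converse is Lemma 4. $\square$

For threshold hidden units, no assumption on the range is needed. With the hidden weights fixed, the conditions $\chi F\ge1$ are linear inequalities in $H+1$ unknowns with coefficients $0$ and $\pm1$. If they are solvable, Cramer's rule gives a solution with entries at most $(H+1)!$ in absolute value. So one may take $B=O(H\log(H+1))$ in Theorem 2.

## 3. Conclusion

The solutions of [12] and [14] fail at noise $1/(2N)$, while two hidden layers with $O(N)$ units tolerate noise $1/4$. We have shown that for one hidden layer with polynomial $H$ and $B$, the critical noise level is $N^{-1/2+o(1)}$. Specially designed transfer functions, which reduce the noiseless problem to two hidden units, do not change this exponent.

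The lower bounds require correct output on every noisy pattern. They match the construction, up to the constant in the exponent, when $\delta^2N\ge C(B+\log N)$. For larger $B$ we have proved only a quasi-polynomial bound, and for general transfer functions we have no bound that is independent of $B$. Whether the estimate $\exp(\Theta(\delta^2N))$ holds for every $B$ remains open.

## Appendix

We prove Lemma 1. A *ridge sum* is a sum of functions of $u_l\cdot x$, where $u_l$ is the unit vector along $w_l$ (any unit vector if $w_l=0$). A *ridge polynomial* is a ridge sum whose terms are polynomials.

Put $\Lambda=HNB/\delta$, and call a quantity *moderate* if it is at most $\exp(\Lambda^C)$ in absolute value. Put $b=\delta/100$. Consider a polynomial of degree at most $\Lambda^C$ that is moderate on a ball of radius $b$ centred in $D_\delta$. By Chebyshev's growth bound along lines, it is moderate on $\{|x|\le30\sqrt N\}$.

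*Smoothing.* Let $E=H^2$. Convolve $F$ $E$ times with the product density obtained by scaling a fixed smooth density on $[-1,1]$ to half-width $\delta/(4E)$. The result $G$ is a ridge sum with smooth terms. Placing one derivative on each factor shows that its derivatives of order at most $E$, in unit directions, are moderate on $D_{3\delta/4}$.

*Separating clusters.* Put $\vartheta=b/(20H\sqrt N)$. Join $i$ and $l$ if $\min_\pm|u_i\pm u_l|\le\vartheta$, and call the connected components *clusters*. For a cluster $K$, let $G_K$ be the corresponding part of $G$, and let $u_K$ be one of its directions. We isolate $G_K$ by directional derivatives, as in [3].

Let $v$ be a unit vector. For $i\in K$ and $l\notin K$, write $v=v'_{il}+v''_{il}$ with $v'_{il}\perp u_i$ and $v''_{il}\perp u_l$, both of length at most $3/\vartheta$. Expand

$$\prod_{i\in K,\ l\notin K}\big(\partial_{v'_{il}}+\partial_{v''_{il}}\big).$$

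A term that uses, for some $i$, the vector $v''_{il}$ for every $l$ annihilates $G-G_K$. Every other term annihilates $G_K$. So the terms of the first kind, applied to $G$, add up to $\partial_v^{|K|(H-|K|)}G_K$. Differentiating further along $v$ shows that $\partial_v^EG_K$ is moderate on $D_{3\delta/4}$.

*Extending the bound along slabs.* Let $f=\partial_v^EG_K$, and let $y\perp u_K$ with $|y|\le20\sqrt N$. Then $|u_l\cdot y|\le b$ for $l\in K$. Put $n=\lceil1/\vartheta\rceil$. Let $S$ be translation by $y/n$, and let $S_l$ be translation by $(u_l\cdot y)u_l/n$. Number the cluster $1,\dots,|K|$. Since $\prod_{l\in K}(S-S_l)f=0$, Newton's interpolation formula gives

$$S^nf=\sum_{a<|K|}h_{n-a}(S_1,\dots,S_{a+1})\prod_{l\le a}(S-S_l)f.$$

Here $h_{n-a}$ is the complete homogeneous symmetric polynomial, which has $\binom na$ monomials. The right side consists of at most $(2n+1)^H$ signed translations, each of length at most $2b$. Hence, for every $x_0\in D_{\delta/2}$, the function $f$ is moderate on the cylinder

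$$\{x_0+tu_K+y:\ |t|\le20b,\ y\perp u_K,\ |y|\le20\sqrt N\}.$$

Let $\mathcal E(K,x_0)$ be the inscribed ellipsoid, with semi-axis $20b$ along $u_K$ and $20\sqrt N$ in the other directions. On it, $G_K$ differs by a moderate amount from its Taylor polynomial of degree $E-1$ at $x_0$. That Taylor polynomial is a ridge polynomial.

*Removing large cancelling terms.* Partition $[-2\sqrt N,2\sqrt N]$ into $O(\sqrt N/b)$ intervals $I$ of length at most $b$. Call $(K,I)$ *adjacent* to $x\in D_{\delta/2}$ if $u_K\cdot x$ is within distance $b$ of $I$. For each pair that is adjacent to some point, choose such a point $x_0$, and let $\mathcal E_{K,I}$ and $T_{K,I}$ be the ellipsoid and the Taylor polynomial just described. Then $\mathcal E_{K,I}$ contains the ball of radius $b$ about every point adjacent to $(K,I)$.

A *selection* $\pi$ assigns an interval $I_K$ to each cluster so that all pairs $(K,I_K)$ are adjacent to a common point $x$. Put $T^\pi=\sum_KT_{K,I_K}$. Since $G=\sum_KG_K$ is moderate near $x$, the polynomial $T^\pi$ is moderate on the ball of radius $b$ about $x$. Hence it is moderate on $\{|x|\le30\sqrt N\}$.

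Consider the linear system

$$\sum_KT'_{K,I_K}=T^\pi\qquad\text{for all selections }\pi.$$

It has coefficients $0$ and $1$ and at most $\Lambda^C$ unknowns, and the $T_{K,I}$ solve it. Apply Cramer's rule to a maximal nonsingular submatrix and set the other unknowns to zero. This gives a solution in which each $T'_{K,I}$ is a combination of at most $\Lambda^C$ of the $T^\pi$ with moderate coefficients. Put

$$G_{K,I}=G_K-T_{K,I}+T'_{K,I}.$$

This is a ridge sum that is moderate on $\mathcal E_{K,I}$, and

$$\sum_KG_{K,I_K}=G\qquad\text{for every selection}. \tag{9}$$

In particular, $G_{K,I}$ is the same function for all $I$ such that $(K,I)$ is adjacent to a given point.

*Polynomial approximation.* Let $G^\flat_{K,I}$ be the orthogonal projection of $G_{K,I}$ in $L^2(\mathcal E_{K,I})$ onto the polynomials of degree at most $2m$. It is a ridge polynomial [7, 9]. Indeed, an affine map turns the ellipsoid into a ball, and the mean of a polynomial over the slice $u\cdot x=t$ of a ball is a polynomial in $t$ of no greater degree. So the projection of a function of $u\cdot x$ is its projection onto the polynomials in $u\cdot x$.

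Put

$$\Psi(y)=\gamma\Big(1-\frac{|y|^2}{1600N}\Big)^m.$$

Let $\kappa$ be the restriction of $\Psi$ to $|y|\le b$, with $\gamma$ chosen so that $\kappa$ has integral $1$. Comparison with the values on $|y|\le b/2$ gives

$$0\le\Psi(y)\le\frac{\exp(-cmb^2/N)}{\operatorname{vol}\{|y|\le b/2\}}\qquad(b<|y|\le40\sqrt N).$$

The difference $G_{K,I}-G^\flat_{K,I}$ has moderate mean absolute value on $\mathcal E_{K,I}$, and it is orthogonal there to $\Psi(x-\cdot)$. So, for a suitable $m\le\Lambda^C$, the ridge polynomial $P_{K,I}=G^\flat_{K,I}*\kappa$ satisfies

$$|P_{K,I}(x)-(G_{K,I}*\kappa)(x)|\le\frac1{4H} \tag{10}$$

whenever the ball of radius $b$ about $x$ lies in $\mathcal E_{K,I}$. In particular, $P_{K,I}$ is moderate on the ball of radius $b$ about the centre of the ellipsoid, and hence on $D_\delta$.

*Joining the pieces.* For $|t|\le2\sqrt N$, take $d$ independent variables with values $\pm2\sqrt N$ and expectation $t$. Let $\psi_I(t)$ be the probability that their mean lies in $I$. The $\psi_I$ are polynomials of degree at most $d$, they are nonnegative on this range, and they sum to $1$. By Hoeffding's inequality, the intervals at distance more than $b$ from $t$ have total weight at most $2\exp(-db^2/(8N))$. Put

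$$P_0(x)=\sum_{(K,I)}\psi_I(u_K\cdot x)\,P_{K,I}(x),$$

summed over the pairs for which $P_{K,I}$ has been defined. By (9) and (10), a suitable $d\le\Lambda^C$ gives $|P_0-G*\kappa|\le1/2$ on $D_{\delta/2}$.

For $x\in D_{\delta/2}$, the value $(G*\kappa)(x)$ is an average of $F$ within the box of $D_\delta$ that contains $x$. Hence $P=2P_0$ satisfies $1\le\chi P\le2^{B+2}$ on $D_{\delta/2}$.

Finally, $P$ lies in the span of the products $(u_i\cdot x)^a(u_l\cdot x)^{a'}$ with $a\le d$ and $a'\le2m$. This span is invariant under translation, so the rank of $P$ is at most $H^2(d+1)(2m+1)\le\Lambda^C$. $\square$
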